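\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{The Price of Being Data-Centric in Online Conformal Prediction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online conformal prediction comes down to predicting the quantiles of a stream of scores. Two kinds of algorithms attain the optimal $O(\sqrt T)$ regret over $T$ rounds:
\begin{itemize}
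\item Gradient descent follows one confidence level using $O(\log T)$ bits. Its output depends on the order of the past scores.
\item The Bayesian algorithm of \citet{zly} serves all levels, and its output depends only on the empirical distribution of the past scores. Its most compact version stores $\sqrt T$ counters.
\end{itemize}
We ask how much memory it costs to be \emph{data-centric}, that is, independent of the order. For deterministic algorithms the answer is $\Theta(T^{1/3}\log T)$ bits. More generally, the best regret with $S$ bits is of order $\min\{T,\sqrt T+T(\log T/S)^{3/2}\}$. The upper bound is an explicit algorithm that gives nested confidence sets at all levels. The lower bound holds even for one known level and iid scores, so being data-centric is exponentially more expensive than gradient descent.

If the horizon is unknown, a data-centric algorithm with sublinear regret cannot compress the empirical distribution at all. If instead the output may depend on the order, $T^{1/4}$ bits are necessary and sufficient to serve all levels, up to a logarithmic factor.
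\end{abstract}

\section{Introduction}

Suppose that two analysts calibrate the same model on the same examples, but read the examples in different orders. One would like them to report the same confidence sets. Classical conformal prediction (CP) \citep{vovk} has this property, at the cost of keeping its calibration data. This paper studies how much of that storage is needed.

We use the following online form of CP. In round $t=1,\ldots,T$:
\begin{enumerate}
\item A covariate $x_t$ arrives, and a black-box model gives each candidate label $y$ a score $s_t(x_t,y)\in[0,1]$.
\item For any requested confidence level $\alpha$, the algorithm picks a threshold $r_t(\alpha)$ and reports the set $\{y:s_t(x_t,y)\le r_t(\alpha)\}$.
\item The label $y_t$ is revealed, and the algorithm sees the true score $z_t=s_t(x_t,y_t)$.
\end{enumerate}
The sequence $z_{1:T}$ may be arbitrary. Performance is measured by the quantile loss and its regret,
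\[
l_\alpha(r,z)=(r-z)_+-\alpha(r-z),\qquad
\reg_T(\alpha)=\sum_{t=1}^Tl_\alpha(r_t(\alpha),z_t)-\min_{r\in[0,1]}\sum_{t=1}^Tl_\alpha(r,z_t).
\]

\subsection{Background}

\citet{zly} distinguish two ways of reaching regret $O(\sqrt T)$.
\begin{itemize}
\item \emph{Iterate-centric approach:} Fix $\alpha$ and run gradient descent \citep{gc,act}. With initial value $0$ and step size $T^{-1/2}$, the threshold is a function of $t$ and the number of rounds covered so far. Hence $O(\log T)$ bits suffice.
\item \emph{Data-centric approach:} Answer every query with the $\alpha$-quantile of the belief
\begin{equation}\label{eq:zly}
P_t=\lambda_t\,\mathrm{Unif}[0,1]+(1-\lambda_t)\,\bar P(z_{1:t-1}),\qquad \lambda_t=t^{-1/2},
\end{equation}
where $\bar P$ is the empirical distribution. This is their Bayesian algorithm. Its regret bound holds at all levels at once, and its confidence sets are nested.
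\end{itemize}
The belief (\ref{eq:zly}) stores every score. \citet{zly} reduce this to $\sqrt T$ counters by replacing $\bar P$ with a histogram, in a variant called \textsc{Quantized}. They give no lower bound on memory. It is therefore unclear whether the remaining gap to gradient descent comes from serving many levels, from ignoring the order, or only from using a histogram. We ask:
\begin{center}
\textit{How much memory does an optimal online CP algorithm need in order to be data-centric?}
\end{center}

\subsection{Our Result}

We take data-centric to mean that permuting the past scores leaves the output unchanged. Our results for deterministic algorithms are as follows; see also Table~\ref{tab}.
\begin{itemize}
\item An explicit data-centric algorithm with $O(T^{1/3})$ counters has regret at most $27\sqrt T$ at every level, with nested confidence sets (Theorem~\ref{thm:upper}).
\item Every data-centric algorithm with regret $O(\sqrt T)$ needs $\Omega(T^{1/3}\log T)$ bits, even for one known level and iid scores (Theorem~\ref{thm:lower}). The two bounds match up to constants along the whole memory--regret trade-off (Corollary~\ref{cor}).
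\item Without a known horizon, the memory of a data-centric algorithm with sublinear regret must determine the empirical distribution exactly (Theorem~\ref{thm:anytime}).
\item If the output may depend on the order, the exponent for serving all levels is $1/4$ (Theorem~\ref{thm:order}).
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & One level, known in advance & All levels\\
\midrule
Any algorithm & $O(\log T)$, by gradient descent & $\Omega(T^{1/4})$ and $O(T^{1/4}\log T)$\\
Data-centric & $\Theta(T^{1/3}\log T)$ & $\Theta(T^{1/3}\log T)$\\
\bottomrule
\end{tabular}
\caption{Bits needed for regret $O(\sqrt T)$. All entries except the top left are proved here. \textsc{Quantized} gives $O(T^{1/2}\log T)$ for each of them.}\label{tab}
\end{table}

Two observations drive the main result.
\begin{itemize}
\item The belief (\ref{eq:zly}) keeps its regret bound when only the \emph{integral} of the empirical distribution function is known accurately. With $N$ counters, a linear sketch recovers this integral to within $O(N^{-3/2})$, whereas a histogram gives $O(N^{-1})$.
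\item If a data-centric algorithm confuses two short histories, it confuses them wherever they occur inside a longer one. Many harmless confusions can then be added up, until the algorithm cannot separate two distributions with different quantiles.
\end{itemize}

\subsection{Related Work}

\paragraph{Online CP at many levels} After \citet{zly}, nested confidence sets were combined with long-run coverage by \citet{dgt}, \citet{ot} and \citet{ldo}. These methods track a list of levels fixed in advance, and their subject is coverage rather than memory. Like \citet{zly}, we study regret. We know of no earlier memory lower bound for this regret problem, and no earlier improvement on their $\sqrt T$ counters.

\paragraph{Sketches for quantiles and hinge losses} Quantile summaries with rank error $\eps$ use space of order at least $1/\eps$ \citep{gk,kll}, which at $\eps=T^{-1/2}$ is no better than a histogram. The closest algorithmic work is that of \citet{svm}. They show that the space needed to evaluate a one-dimensional average of hinge losses to within $\eps$ is of order $\eps^{-1/2}$. Their sketch depends on the order of the stream, and their guarantee concerns one final data set. Section~\ref{sec:order} adapts their tree and their encoding argument to regret. In the same units, our main result is that order independence raises $\eps^{-1/2}$ to $\eps^{-2/3}$.

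\paragraph{Linear sketches and widths} Our algorithm uses the Reed--Solomon table of \citet{ks}, in the way it is used for point queries by \citet{nnw}. Keeping coarse scales exactly and compressing fine ones is a classical method in the theory of widths, developed by Ismagilov, Gluskin, Maiorov and Kashin. The rate $N^{-3/2}$ is known there as the width of the Sobolev class $W_1^2$ in the uniform norm; see \citet{pinkus}. What we add is a way to turn such an approximation, which is not convex, into one belief with optimal regret at every level.

\paragraph{Order-independent streaming} \citet{mud} study streaming algorithms with symmetric outputs, and show that they can be distributed. For streams with deletions, \citet{ganguly}, \citet{lnw} and \citet{kp} extract a linear sketch from the differences of inputs that reach the same state. We borrow this idea, along with a projection argument of Gluskin and Ganguly (see \citealp{nnw}). Those reductions do not apply directly here. Our streams have no deletions and only $T$ rounds, and a regret bound does not promise an accurate answer on any given input.

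\subsection{Notation}

We write $z_{1:t}=(z_1,\ldots,z_t)$, $x_+=\max\{x,0\}$ and $\omega=\min\{\alpha,1-\alpha\}$. A prime on a function denotes its right derivative. For a distribution $\mathcal D$, the \emph{risk} of $r$ is $\E_{z\sim\mathcal D}\,l_\alpha(r,z)$. It is convex in $r$, with right derivative $\PP(z\le r)-\alpha$. The \emph{excess risk} is the risk minus its minimum. For scores in $[0,R]$, all regret and risk bounds are multiplied by $R$. The theorems are proved in Appendix~\ref{app}.

\section{The Need for More Than Quantization}

We first fix the model.

\begin{definition}
An \emph{$S$-bit algorithm} has states $W_0,W_1,\ldots\in\{0,1\}^S$, where $W_0$ is fixed, and operates by
\[
r_t(\alpha)=Q_t(W_{t-1},\alpha)\in\R,\qquad W_t=U_t(W_{t-1},z_t).
\]
The deterministic maps $Q_t,U_t$ are arbitrary and may depend on $T$. The algorithm is \emph{data-centric} if every $r_t(\alpha)$ is invariant under permutations of $z_{1:t-1}$.
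\end{definition}

The clock and all computation are free. Only the output has to be symmetric, and the state may depend on the order. The update does not see the queries, but an algorithm meant for one level may have that level built into $U_t$. \citet{zly} use the word data-centric informally. Our definition covers the empirical quantile, the belief (\ref{eq:zly}) and \textsc{Quantized}. It excludes their discounted variant, which favors recent data by design.

No better choice of bins can improve on \textsc{Quantized}. Suppose that an algorithm sees each score only through a fixed map with $N$ values. Two of the points $0,1/N,\ldots,1$, say $a$ and $b$, receive the same value. The constant sequences $(a,\ldots,a)$ and $(b,\ldots,b)$ then produce the same thresholds. Since $l_\alpha(r,a)+l_\alpha(r,b)\ge\omega/N$ for all $r$, one of the two sequences has regret at least $\omega T/(2N)$. Regret $O(\sqrt T)$ thus requires $\Omega(\sqrt T)$ bins. Our algorithm avoids this by spreading each score over many counters.

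\section{Algorithm and Analysis}

The algorithm has two parts. A sketch approximates the function $r\mapsto\sum_{i\le t}(r-z_i)_+$, whose derivative counts the scores up to $r$. A prediction head turns the approximation into a belief.

\paragraph{Prediction head} Fix a positive integer $K$. Call a function on $[0,1]$ \emph{grid-linear} if it is continuous, and affine between consecutive multiples of $1/K$. Suppose that after $t\ge0$ rounds we hold a grid-linear approximation $H_t$, with $H_0=0$. Let $G_t$ be the greatest convex function below $H_t$ on $[0,1]$, and let $b_t=1+\sqrt{t+1}$. The next belief has distribution function
\begin{equation}\label{eq:belief}
F_{t+1}(r)=\operatorname{clip}_{[0,1]}\left(\frac{b_t\,r+G_t'(r)}{b_t+t}\right)\quad(0\le r<1),\qquad F_{t+1}(1)=1,
\end{equation}
and the threshold is $r_{t+1}(\alpha)=\min\{r\in[0,1]:F_{t+1}(r)\ge\alpha\}$. It is nondecreasing in $\alpha$, so the confidence sets are nested. Since $b_t/(b_t+t)=\lambda_{t+1}$, an exact $H_t$ gives back the belief (\ref{eq:zly}).

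\paragraph{Sketch} Let $q=2^k\ge2$ and $K=q^3$. We use the dyadic intervals $I\subseteq[0,1]$ of length $2^{-j}$, for $0\le j<3k$. Let $\Lambda_I(r)$ be the distance from $r$ to $\R\setminus I$, a tent function on $I$. Define its encoding and decoding versions
\[
e_I=2^{\lfloor j/2\rfloor}\Lambda_I,\qquad d_I=2^{\lceil j/2\rceil}\Lambda_I .
\]
Call $I$ \emph{coarse} if $j<2k$, and \emph{fine} otherwise. Each of the $q^2-1$ coarse intervals gets its own counter. The $q^3-q^2$ fine intervals share one $q\times q$ table. To address it, give each fine $I$ a different polynomial $p_I$ of degree at most two over the field $\F_q$, for instance by reading the index of $I$ as three coefficients.

\begin{algo}[Online CP with a sketched belief]\label{alg}
Initialize to zero a counter $M$, counters $C_I$ for the coarse $I$, and a table $A$ indexed by $\F_q\times\F_q$. In round $t=1,\ldots,T$:
\begin{enumerate}
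\item For fine $I$, write $C_I=q^{-1}\sum_{x\in\F_q}A[x,p_I(x)]$. Answer the queries by applying the prediction head to
\[
H_{t-1}(r)=(t-1-M)\,r-\sum_IC_I\,d_I(r).
\]
\item Observe $z_t$, round it up to a multiple $\tilde z_t$ of $1/K$, and add $\tilde z_t$ to $M$.
\item For each coarse $I$, add $e_I(\tilde z_t)$ to $C_I$.
\item For each fine $I$ and each $x\in\F_q$, add $e_I(\tilde z_t)$ to $A[x,p_I(x)]$.
\end{enumerate}
\end{algo}

The state is a sum of fixed functions of the individual scores, so the algorithm is data-centric. At most one tent of each length is nonzero at a given point. An update, or an evaluation of $H_t$, therefore takes $O(q\log q)$ operations. By Lemma~\ref{lem:maxmin}, a query can be answered in time polynomial in $q$ with $O(1)$ further counters.

\subsection{Analysis: Adversarial Setting}

We first show that the prediction head tolerates approximation errors.

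\begin{theorem}\label{thm:head}
Let $H_t=h_1+\cdots+h_t$, where each $h_t$ is grid-linear and $L$-Lipschitz. Suppose that for some $\eps,E\ge0$ and all $r\in[0,1]$,
\[
h_t(r)\ge(r-z_t)_+-\eps\quad(1\le t\le T),\qquad H_T(r)\le\sum_{t=1}^T(r-z_t)_++E.
\]
Then the prediction head guarantees $\reg_T(\alpha)\le(2L+6)\sqrt T+\eps T+E$ for all $\alpha\in[0,1]$.
\end{theorem}

The $h_t$ need not be convex, and their slopes may be wrong by a constant. So the belief can be a poor estimate of the empirical distribution function at some points, and still give thresholds with low regret.

In Algorithm~\ref{alg}, the error comes from rounding and from fine intervals that share table entries. The fine encoders have total size $O(1/q)$ at any point, and so do the fine decoders. Two different polynomials agree on at most a $2/q$ fraction of $\F_q$. The product of these three factors gives error $O(q^{-3})$ from $O(q^2)$ counters.

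\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} uses $2q^2$ counters of $\lceil\log_2(q^3T+1)\rceil$ bits each. For every sequence $z_{1:T}$ and every $\alpha\in[0,1]$,
\[
\reg_T(\alpha)\le20\sqrt T+7T/q^3 .
\]
In particular, $T^{1/6}<q\le2T^{1/6}$ gives regret at most $27\sqrt T$ with $O(T^{1/3}\log T)$ bits.
\end{theorem}

\subsection{Analysis: IID Setting}

On iid scores, the same choice of $q$ retains the excess risk rate that \citet{zly} give for the uncompressed belief.

\begin{theorem}\label{thm:risk}
Let the scores be iid, and fix $1\le n<T$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\alpha\in[0,1]$, the threshold $r_{n+1}(\alpha)$ of Algorithm~\ref{alg} has excess risk at most
\[
\frac7{q^3}+\frac2{\sqrt n}+\sqrt{\frac{\log(2/\delta)}{2n}} .
\]
\end{theorem}

One might hope that iid scores and a single level would permit a much smaller memory. Our main theorem shows that they do not.

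\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1)$ and a positive integer $N\le(\omega/40000)^{2/3}\,T^{1/3}$. For every data-centric algorithm with $S\le\frac N{12}\log_2T$ bits, there is a distribution on $\{0,1/N,\ldots,1\}$ whose iid samples give
\[
\E\,\reg_T(\alpha)\ge\frac{\omega T}{960\,N^{3/2}} .
\]
\end{theorem}

\begin{corollary}\label{cor}
Fix $\alpha\in(0,1)$. For $T\ge2$ and $S\ge1$, the best worst-case regret of a data-centric $S$-bit algorithm at level $\alpha$ is
\[
\Theta\left(\min\left\{T,\ \sqrt T+T\left(\frac{\log T}S\right)^{3/2}\right\}\right),
\]
with constants depending only on $\alpha$. One algorithm attains the upper bound at all levels, with an absolute constant.
\end{corollary}

Thus an algorithm that is data-centric at one level already needs, up to a constant, the memory that suffices for all of them.

\paragraph{Where the exponent comes from} Describe a history by its counts at the $N$ nonzero grid points. Call the difference of two short histories a \emph{collision} if they reach the same state. A data-centric algorithm cannot notice a collision inside a long history, because the colliding part can be moved to the front. With few states, the collisions span at least $N/2$ dimensions. Any such subspace contains a perturbation of total mass at most one that moves mass $\Omega(N^{-1/2})$ across one gap of the grid. The gap has width $1/N$, so choosing the wrong side of it costs $\Omega(N^{-3/2})$ per round.

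\paragraph{From collisions to regret} Being wrong on a few histories does not imply regret. Moreover, samples from two distributions will almost never differ by an exact sum of collisions. We therefore perturb both distributions at random within a small cube. The cube is large enough to hide the sampling noise, and small enough to keep the quantile on its side of the gap. The two count vectors are then nearly uniform on two boxes, which differ by a translation that the algorithm cannot notice.

\subsection{Extension: Unknown Horizon}

The belief (\ref{eq:zly}) works for all horizons, while \textsc{Quantized} and Algorithm~\ref{alg} are tuned to $T$. The usual remedy is to restart, but a restart makes the output depend on the order. There is no data-centric remedy.

\begin{theorem}\label{thm:anytime}
Consider a data-centric algorithm that is defined for all $t\ge1$, with an arbitrary state space. Suppose that $\sup_{z_{1:T}}\reg_T(\alpha)=o(T)$ for some $\alpha\in(0,1)$. Then two sequences of equal length can reach the same state only if they are permutations of each other.
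\end{theorem}

So the Bayesian algorithm of \citet{zly} has to store the entire empirical distribution, and the same is true of every other horizon-free data-centric rule with sublinear regret.

\subsection{Extension: Order-Dependent Beliefs}\label{sec:order}

Finally we drop the symmetry, in order to measure the cost of serving all levels by itself.

\paragraph{Bisecting algorithm} Let $m\le T$ be a power of two, and let $K=m^2$. The algorithm \textsc{Bisect} keeps a partition of $[0,1]$, initially into $m$ equal cells. Each cell has a counter and each endpoint has a weight, all initially zero. It rounds $z_t$ up to a multiple $\tilde z_t$ of $1/K$, and finds the leftmost cell $[a,b]$ containing $\tilde z_t$. It then adds $(b-\tilde z_t)/(b-a)$ to the weight of $a$, adds $(\tilde z_t-a)/(b-a)$ to the weight of $b$, and increments the counter of the cell.

A cell wider than $1/K$ is halved when its counter reaches $\lceil T/m\rceil$. The two new counters and the weight of the midpoint start at zero. Queries are answered by (\ref{eq:zly}), with the normalized weights in place of $\bar P$. The refinement rule is that of \citet{svm}. Dividing each score between two endpoints preserves its mean, which is what allows us to apply Theorem~\ref{thm:head}.

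\begin{theorem}\label{thm:order}
\textsc{Bisect} uses $O(m\log T)$ bits and guarantees $\reg_T(\alpha)\le8\sqrt T+2T/m^2$ for all sequences and levels. Conversely, for every $S$-bit algorithm with $S\ge1$, there are a level $\alpha$ and a distribution whose iid samples give $\E\,\reg_T(\alpha)\ge T/(320S^2)$.
\end{theorem}

Taking $m\asymp T^{1/4}$ completes Table~\ref{tab}. Of the two features of the Bayesian belief, order independence costs polynomially more memory than serving all levels.

\section{Conclusion}

A deterministic data-centric CP algorithm with optimal regret needs $\Theta(T^{1/3}\log T)$ bits. This is polynomially less than the histogram in \textsc{Quantized}, polynomially more than an order-dependent belief, and exponentially more than gradient descent. The constants have not been optimized, and we make no claim about performance at small horizons.

Two questions remain. Theorem~\ref{thm:lower} does not cover algorithms that use a random seed hidden from nature, since its hard distribution depends on the collisions of the algorithm. Also, the two bounds in Theorem~\ref{thm:order} differ by a logarithmic factor in memory.

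\appendix
\section{Omitted Proofs}\label{app}

\subsection{Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:head}]
For $\alpha=0$ the threshold is $0$, which has zero loss. Fix $\alpha\in(0,1]$, abbreviate $r_t=r_t(\alpha)$, and let $g_t(r)=(r-z_t)_+-\alpha r$. This function is $1$-Lipschitz and differs from $l_\alpha(r,z_t)$ by a constant. For $t\ge0$, define
\[
\Phi_t(r)=\frac{b_t}2(r-\alpha)^2+G_t(r)-\alpha tr .
\]
It is $b_t$-strongly convex. For $r<1$, its right derivative $b_tr+G_t'(r)-\alpha(b_t+t)$ is nonnegative exactly when $F_{t+1}(r)\ge\alpha$. Hence $r_{t+1}$ is the minimizer of $\Phi_t$ on $[0,1]$. For exact $H_t$, this is the regularization identity of \citet{zly}. We continue with the be-the-leader argument of \citet{kv}.

\paragraph{Step 1} The function $G_{t-1}(r)+(r-z_t)_+-\eps$ is convex and lies below $H_t$, so it lies below $G_t$. Since $b_t\ge b_{t-1}$, we get $\Phi_t\ge\Phi_{t-1}+g_t-\eps$, and therefore
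\[
\Phi_t(r_{t+1})\ge\Phi_{t-1}(r_t)+g_t(r_{t+1})-\eps .
\]
Sum over $t$, and use $\Phi_0\ge0$ and $G_T\le H_T$. For every $u\in[0,1]$,
\begin{equation}\label{eq:btl}
\sum_{t=1}^Tg_t(r_{t+1})\le\Phi_T(u)+\eps T\le\sum_{t=1}^Tg_t(u)+\frac{b_T}2+E+\eps T .
\end{equation}

\paragraph{Step 2} Each chord slope of $H_t$ differs from the same chord slope of $H_{t-1}$ by at most $L$. By Lemma~\ref{lem:maxmin}, $|G_t'-G_{t-1}'|\le L$. As $0\le b_t-b_{t-1}\le1$, the function $\Phi_t-\Phi_{t-1}$ is $(L+2)$-Lipschitz. Strong convexity at the two minimizers gives
\[
b_{t-1}|r_t-r_{t+1}|^2\le\big[\Phi_{t-1}(r_{t+1})-\Phi_{t-1}(r_t)\big]+\big[\Phi_t(r_t)-\Phi_t(r_{t+1})\big]\le(L+2)|r_t-r_{t+1}| .
\]
Because $b_{t-1}\ge\sqrt t$, it follows that $\sum_t[g_t(r_t)-g_t(r_{t+1})]\le2(L+2)\sqrt T$. Add this to (\ref{eq:btl}) and use $b_T/2\le2\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
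We expand the hinge function in tents, bound the error made by the table, and count bits.

\paragraph{Step 1} For $r\in[0,1]$ and any multiple $z\in[0,1]$ of $1/K$, we have the Faber--Schauder expansion
\begin{equation}\label{eq:fs}
(r-z)_+=(1-z)\,r-\sum_Ie_I(z)\,d_I(r).
\end{equation}
To check it, let $f_j$ be the linear interpolant of $f(r)=(r-z)_+$ at the multiples of $2^{-j}$. Then $f_0(r)=(1-z)r$ and $f_{3k}=f$. On a dyadic interval $I=[a,b]$ of length $2^{-j}$, the difference $f_{j+1}-f_j$ is a multiple of $\Lambda_I$. Its value at the midpoint is
\[
f\Big(\frac{a+b}2\Big)-\frac{f(a)+f(b)}2=-\frac{\Lambda_I(z)}2 .
\]
The height of $\Lambda_I$ is $2^{-j-1}$, so on $I$ this difference equals $-2^j\Lambda_I(z)\Lambda_I=-e_I(z)d_I$. Summing over $j$ proves (\ref{eq:fs}).

\paragraph{Step 2} At most one tent of each length is nonzero at any point. Hence
\begin{equation}\label{eq:tails}
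\sum_{I\text{ fine}}e_I(z)\le\sum_{j\ge2k}2^{-\lceil j/2\rceil-1}=\frac3{2q},\qquad
\sum_{I\text{ fine}}d_I(r)\le\sum_{j\ge2k}2^{-\lfloor j/2\rfloor-1}=\frac2q .
\end{equation}
For fine $I$ and $J$, let $\kappa_{IJ}$ be the fraction of $x\in\F_q$ with $p_I(x)=p_J(x)$. Then $\kappa_{II}=1$, and $\kappa_{IJ}\le2/q$ for $I\ne J$. Round $t$ increases the value $C_I$ of a fine interval by $\sum_{J\text{ fine}}\kappa_{IJ}\,e_J(\tilde z_t)$. By (\ref{eq:fs}), the increment $h_t=H_t-H_{t-1}$ is therefore
\[
h_t(r)=(r-\tilde z_t)_+-\sum_{I\ne J\text{ fine}}\kappa_{IJ}\,e_J(\tilde z_t)\,d_I(r).
\]
By (\ref{eq:tails}), the last sum lies in $[0,6/K]$. It is grid-linear, so it is $6$-Lipschitz. Since $z_t\le\tilde z_t\le z_t+1/K$, we conclude that $h_t$ is grid-linear and $7$-Lipschitz, with
\begin{equation}\label{eq:sandwich}
(r-z_t)_+-7/K\le h_t(r)\le(r-z_t)_+ .
\end{equation}
Theorem~\ref{thm:head} with $L=7$, $\eps=7/q^3$ and $E=0$ gives the regret bound.

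\paragraph{Step 3} There are $1+(q^2-1)+q^2=2q^2$ counters. In each round, each of them grows by a multiple of $1/K$ in $[0,1]$; for the table this follows from (\ref{eq:tails}). So each counter takes at most $KT+1$ values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
The case $\alpha=0$ is again immediate. Summing (\ref{eq:sandwich}) places $H_n$ between two convex functions, so $G_n$ lies between the same two functions. In the notation of the proof of Theorem~\ref{thm:head}, for every $u\in[0,1]$,
\[
\sum_{t=1}^ng_t(r_{n+1})-\frac{7n}{q^3}\le\Phi_n(r_{n+1})\le\Phi_n(u)\le\sum_{t=1}^ng_t(u)+2\sqrt n .
\]
Thus the excess risk under the empirical distribution is at most $7/q^3+2/\sqrt n$. The difference between the empirical and the true risk has derivative $\hat F_n-F$, the difference of the two distribution functions. By Lemma~\ref{lem:dkw}, with probability at least $1-\delta$ this difference of risks varies by at most $\sqrt{\log(2/\delta)/(2n)}$ over $[0,1]$, for every $\alpha$.
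\end{proof}

\subsection{Lower Bounds for Data-Centric Algorithms}

Theorems~\ref{thm:lower} and~\ref{thm:anytime} follow from one lemma. Fix a data-centric algorithm, a level $\alpha\in(0,1)$, points $0=a_0<a_1<\cdots<a_N=1$, and a positive integer $B$ with $NB\le T$.

For a nonnegative $c\in\Z^N$ with $\sum_jc_j\le n$, let $[c]_n$ be the multiset of size $n$ that has $c_j$ copies of $a_j$ for $1\le j\le N$, and whose other elements are $0$. A \emph{collision} is a vector $x'-x$, with $x,x'\in\{0,\ldots,B\}^N$, such that some ordering of $[x]_{NB}$ and some ordering of $[x']_{NB}$ reach the same state. The negative of a collision is a collision. Let $V\subseteq\R^N$ be the real span of the collisions.

\begin{lemma}\label{lem:key}
Suppose that some $v\in V$ has $\|v\|_1\le1$ and $\sum_{j\ge k}v_j\ge\tau$, where $1\le k\le N$ and $0<\tau\le N^{-1/2}$. Let $\sigma=\omega\tau/(50\sqrt N)$, and assume that
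\begin{equation}\label{eq:long}
T\sigma\ge100\big(\sqrt{NT}+N^{3/2}B\big).
\end{equation}
Then there is a distribution on $\{a_0,\ldots,a_N\}$ whose iid samples give $\E\,\reg_T(\alpha)\ge\omega\tau(a_k-a_{k-1})T/240$.
\end{lemma}

\begin{proof}
We choose the distribution at random, and show that the algorithm often lands on the wrong side of the gap $(a_{k-1},a_k)$.

\paragraph{Step 1: the distributions} Let $\Delta=\omega v/8$. Put $\beta_j=|\Delta_j|+3\sigma$ for $j<N$, and choose $\beta_N$ so that $\sum_{j\ge k}\beta_j=1-\alpha$. We have $N\sigma\le\omega/50$, so $\sum_{j=1}^N(|\Delta_j|+3\sigma)\le\omega/5$. It follows that $\beta_N\ge|\Delta_N|+3\sigma$ and $\sum_j\beta_j\le1-\alpha+\omega/5$. Hence for all $\theta\in[-1,1]$ and $\xi\in[-\sigma,\sigma]^N$, the vector $\pi(\theta,\xi)=\beta+\theta\Delta+\xi$ satisfies
\begin{equation}\label{eq:interior}
\pi_j\ge2\sigma\quad(1\le j\le N),\qquad\sum_{j=1}^N\pi_j\le1-\alpha+\frac\omega5+\frac\omega8+\frac\omega{50}\le1-\frac\omega2 .
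\end{equation}
Draw $\theta$ uniformly from $\{-1,+1\}$, and independently draw $\xi$ uniformly from $[-\sigma,\sigma]^N$. Then draw iid scores, with mass $\pi_j(\theta,\xi)$ at $a_j$ and the remaining mass at $0$.

Until the last paragraph of the proof, fix an integer $n$ with $T/2\le n\le T-1$. By (\ref{eq:long}),
\begin{equation}\label{eq:n}
n\sigma\ge50\big(\sqrt{Nn}+N^{3/2}B\big).
\end{equation}
Since the algorithm is data-centric, its threshold $r_{n+1}(\alpha)$ after any ordering of $[c]_n$ is a function of $c$. Call it $Q(c)$.

\paragraph{Step 2: rounding to a sum of collisions} Choose a basis $u_1,\ldots,u_d$ of $V$ consisting of collisions, with signs such that $2n\Delta=\sum_l\gamma_lu_l$ and all $\gamma_l\ge0$. Round each $\gamma_l$ independently to a neighboring integer $\nu_l\ge0$ with mean $\gamma_l$. Set
\[
w=\sum_l\nu_lu_l,\qquad\zeta=w-2n\Delta .
\]
Then $\E\|\zeta\|_2^2\le\frac14\sum_l\|u_l\|_2^2\le N^2B^2/4$. Fix an outcome with $\|\zeta\|_2\le NB/2$. It has $\|\zeta\|_\infty\le NB/2$ and $\|\zeta\|_1\le N^{3/2}B/2$.

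\paragraph{Step 3: the algorithm does not notice $w$} Let $D=\Z^N\cap\big(n(\beta-\Delta)+[-n\sigma,n\sigma]^N\big)$. We claim that
\begin{equation}\label{eq:blind}
Q(c)=Q(c+w)\qquad\text{for all }c\in D .
\end{equation}
Walk from $c$ to $c+w$ as follows. As $s$ increases from $0$ to $1$, add $u_l$ each time $s\nu_l$ reaches a positive integer, performing simultaneous additions one at a time. Every visited point $p$ is within $\ell_\infty$ distance $NB$ of $c+sw$ for some $s\in[0,1]$. It is therefore within distance $2NB$ of $c+2sn\Delta$, which equals $n\pi(2s-1,\xi')$ for some $\xi'\in[-\sigma,\sigma]^N$. By (\ref{eq:interior}), (\ref{eq:n}) and $\omega\ge50N\sigma$,
\[
p_j\ge2n\sigma-2NB\ge B,\qquad n-\sum_jp_j\ge\frac{n\omega}2-2N^2B\ge NB .
\]
So $[p]_n$ is well defined, and contains $[x]_{NB}$ for every $x\in\{0,\ldots,B\}^N$.

Consider a step from $p$ to $p+u_l$, where $u_l=x'-x$ is witnessed by two orderings that reach the same state. Continue both orderings with the same ordering of the multiset $[p]_n\setminus[x]_{NB}$. The results are orderings of $[p]_n$ and $[p+u_l]_n$ that reach the same state. Thus $Q(p)=Q(p+u_l)$, and (\ref{eq:blind}) follows.

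\paragraph{Step 4: the counts are nearly uniform} Let $X\in\Z^N$ be the count vector of the first $n$ scores, and let $\mu_\pm$ be its law given $\theta=\pm1$. For fixed $c$, the multinomial probability of $c$ integrates over the simplex $\{\pi\in\R^N:\pi\ge0,\sum_j\pi_j\le1\}$ to $n!/(n+N)!$, by the Dirichlet integral. Given $\theta$, our $\pi$ is uniform on a cube of volume $(2\sigma)^N$ inside this simplex. Hence, using (\ref{eq:n}),
\begin{equation}\label{eq:flat}
\mu_\pm(c)\le\rho:=(2n\sigma)^{-N}\quad\text{for all }c,\qquad\rho\,|D|\le\Big(1+\frac1{2n\sigma}\Big)^N\le e^{1/100}\le1.02 .
\end{equation}

Now condition on $\theta=+1$, and write $X=n\pi+\eta$. Then $X\in D+w$ if and only if $|n\xi_j+\eta_j-\zeta_j|\le n\sigma$ for every $j$. This can fail at $j$ only if
\[
|\eta_j|+|\zeta_j|>n(\sigma-|\xi_j|),
\]
and the right side is uniform on $[0,n\sigma]$. Given $\xi$, the variable $\eta_j$ has mean zero and variance at most $s_j^2:=n(\beta_j+\Delta_j+\sigma)$. By Chebyshev's inequality, the probability of failure at $j$ is at most
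\[
\frac1{n\sigma}\Big(|\zeta_j|+\int_0^\infty\min\{1,s_j^2/y^2\}\,dy\Big)=\frac{|\zeta_j|+2s_j}{n\sigma}.
\]
By (\ref{eq:interior}) we have $\sum_js_j^2\le n$, so $\sum_js_j\le\sqrt{Nn}$. A union bound and (\ref{eq:n}) give $\mu_+(D+w)\ge0.96$. The same argument, with $-\Delta$ in place of $\Delta$ and $0$ in place of $\zeta$, gives $\mu_-(D)\ge0.96$. For $y,y'\le\rho$ we have $\min\{y,y'\}\ge y+y'-\rho$. Together with (\ref{eq:flat}), this yields
\begin{equation}\label{eq:overlap}
\sum_{c\in D}\min\{\mu_-(c),\mu_+(c+w)\}\ge0.96+0.96-1.02=0.9 .
\end{equation}

\paragraph{Step 5: the cost of a mistake} Let $\bar a=(a_{k-1}+a_k)/2$. Say that the algorithm \emph{errs} if $\theta=+1$ and $Q(X)\le\bar a$, or if $\theta=-1$ and $Q(X)>\bar a$. By (\ref{eq:blind}), for each $c\in D$ it errs on one of the two outcomes $(\theta,X)=(-1,c)$ and $(+1,c+w)$. By (\ref{eq:overlap}), it errs with probability at least $0.45$.

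The sum $\sum_{j\ge k}\xi_j$ has variance at most $N\sigma^2/3=\omega^2\tau^2/7500$. So its absolute value exceeds $\omega\tau/16$ with probability at most $256/7500<0.05$. Outside this event, consider
\[
\PP(z\le a_{k-1}\mid\theta,\xi)-\alpha=-\theta\sum_{j\ge k}\Delta_j-\sum_{j\ge k}\xi_j .
\]
Since $\sum_{j\ge k}\Delta_j\ge\omega\tau/8$, this is at most $-\omega\tau/16$ if $\theta=+1$, and at least $\omega\tau/16$ if $\theta=-1$. In the first case the risk has slope at most $-\omega\tau/16$ to the left of $a_k$. In the second it has slope at least $\omega\tau/16$ to the right of $a_{k-1}$. In both cases, erring incurs excess risk at least $\omega\tau(a_k-a_{k-1})/32$. This happens with probability at least $0.4$, so the expected excess risk in round $n+1$ is at least $\omega\tau(a_k-a_{k-1})/80$.

For iid scores, the expected regret is at least the sum of the expected excess risks. Indeed, $z_t$ is independent of $r_t(\alpha)$, and the best threshold in hindsight does at least as well as a risk minimizer. There are $\lfloor T/2\rfloor\ge T/3$ values of $n$. The claimed bound therefore holds on average over $(\theta,\xi)$, and so it holds for some $(\theta,\xi)$.
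\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $a_j=j/N$ and $B=\lfloor T^{1/6}\rfloor$. Extend a basis of $V$ to a basis of $\R^N$ by standard basis vectors, and let $J$ be the set of their indices. Then $|J|=N-\dim V$, and no nonzero vector of $V$ is supported on $J$.

For each $x\in\{0,\ldots,B\}^N$ supported on $J$, feed the algorithm $[x]_{NB}$ in increasing order. The resulting states are all different, since otherwise there would be a nonzero collision supported on $J$. Hence
\[
T^{|J|/6}\le(B+1)^{|J|}\le2^S\le T^{N/12},
\]
which gives $\dim V\ge N/2$.

The orthogonal projection onto $V$ thus has trace at least $N/2$. So one of its columns, say the $i$-th column $p\in V$, has $p_i\ge1/2$. Also $\|p\|_1\le\sqrt N\|p\|_2\le\sqrt N$. Since $p_i=\sum_{j\ge i}p_j-\sum_{j\ge i+1}p_j$, there is $k\le N$ with $|\sum_{j\ge k}p_j|\ge1/4$. One of the vectors $v=\pm p/\sqrt N$ then meets the first hypothesis of Lemma~\ref{lem:key}, with $\tau=1/(4\sqrt N)$ and $\sigma=\omega/(200N)$.

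Write $y=N/T^{1/3}$. Condition (\ref{eq:long}) holds whenever $y^{3/2}+y^{5/2}\le\omega/20000$, and this follows from $y\le(\omega/40000)^{2/3}$. The lemma gives $\E\,\reg_T(\alpha)\ge\omega T/(960N^{3/2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For the upper bound, take the largest power of two $q\in[2,2T^{1/6}]$ for which Algorithm~\ref{alg} fits in $S$ bits. Either $q>T^{1/6}$ or $q^2=\Omega(S/\log T)$, and Theorem~\ref{thm:upper} applies. If there is no such $q$, then $S=O(\log T)$. In that case it is enough that any thresholds in $[0,1]$ have regret at most $T$.

For the lower bound, first take iid scores in $\{0,1\}$ with $\PP(z=0)=\alpha$. All thresholds in $[0,1]$ minimize the risk. If $Y$ is the number of zeros, the total losses of the thresholds $1$ and $0$ differ by $Y-\alpha T$. So every algorithm has expected regret at least $\frac12\E|Y-\alpha T|=\Omega(\sqrt T)$.

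Next, let $N=\lceil12S/\log_2T\rceil$, so that $T/N^{3/2}$ is of order $\min\{T,T(\log T/S)^{3/2}\}$. If $N$ meets the hypothesis of Theorem~\ref{thm:lower}, that theorem gives regret $\Omega(T/N^{3/2})$. If it does not, then $T/N^{3/2}=O(\sqrt T)$, and the previous bound suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anytime}]
Suppose that two sequences of length $B$ reach the same state and are not permutations of each other. Let $a_0<\cdots<a_N$ list their values together with $0$ and $1$. Append zeros to both until they have length $NB$. They still reach the same state, so their count vectors differ by a collision $u$. We have $u\ne0$, because two multisets of equal size cannot differ only in their number of zeros.

Let $k$ be the last index with $u_k\ne0$. Put $v=\operatorname{sign}(u_k)\,u/\|u\|_1$ and $\tau=\min\{|u_k|/\|u\|_1,N^{-1/2}\}$. None of these quantities depends on $T$, so (\ref{eq:long}) holds for all large $T$. Lemma~\ref{lem:key} then gives worst-case regret $\Omega(T)$, a contradiction.
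\end{proof}

\subsection{Order-Dependent Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
We prove the two claims in turn.

\paragraph{Step 1: upper bound} Each halved cell has received $\lceil T/m\rceil$ scores of its own. So there are at most $m$ halvings and at most $2m$ cells. Endpoints are multiples of $1/m^2$, and weights are multiples of $1/m$ in $[0,T]$. The state therefore takes $O(m\log T)$ bits.

If round $t$ uses the cell $[a,b]$, let
\[
h_t(r)=\frac{b-\tilde z_t}{b-a}(r-a)_++\frac{\tilde z_t-a}{b-a}(r-b)_+ .
\]
These functions are convex, grid-linear and $1$-Lipschitz, and \textsc{Bisect} is the prediction head applied to their partial sums. By Jensen's inequality, $h_t(r)\ge(r-\tilde z_t)_+\ge(r-z_t)_+-1/m^2$.

The excess $h_t(r)-(r-\tilde z_t)_+$ vanishes for $r\notin(a,b)$. Its maximum is $(\tilde z_t-a)(b-\tilde z_t)/(b-a)$, which is at most $(b-a)/4$, and is zero if $b-a=1/K$. A fixed $r$ is interior to at most one dyadic cell of each width. Each cell wider than $1/K$ receives at most $\lceil T/m\rceil\le2T/m$ scores. Hence the total excess at $r$ is at most
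\[
\frac{2T}m\sum_{j\ge0}\frac{2^{-j}}{4m}=\frac T{m^2}.
\]
Since $(r-\tilde z_t)_+\le(r-z_t)_+$, Theorem~\ref{thm:head} applies with $L=1$, $\eps=1/m^2$ and $E=T/m^2$.

\paragraph{Step 2: lower bound} Let $N=2S$, and draw $\theta$ uniformly from $\{0,1\}^N$. Let the scores be iid and uniform on the $N$ points $a_i=(2i-2+\theta_i)/(2N)$, $1\le i\le N$. At level $\alpha_i=(2i-1)/(2N)$, the risk has slope at most $-1/(2N)$ to the left of $a_i$, and at least $1/(2N)$ to its right. The excess risk of $r$ is thus at least $|r-a_i|/(2N)$.

In round $t$, guess $\theta_i$ by choosing the possible position of $a_i$ that is nearer to $r_t(\alpha_i)$. A wrong guess implies $|r_t(\alpha_i)-a_i|\ge1/(4N)$, and so excess risk at least $1/(8N^2)$. All $N$ guesses are functions of $W_{t-1}$. Let $\bar p$ be their average error probability, let $\mathsf H$ denote entropy in bits, and let $\mathsf h$ be the binary entropy function. Concavity, Fano's inequality and subadditivity give
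\[
N\,\mathsf h(\bar p)\ge\sum_{i=1}^N\mathsf H(\theta_i\mid W_{t-1})\ge\mathsf H(\theta\mid W_{t-1})\ge N-S=N/2 .
\]
Hence $\bar p\ge1/10$. Summing over $t$, the expected regret at level $\alpha_i$, averaged over $i$ and $\theta$, is at least $T/(80N^2)=T/(320S^2)$. Some pair $(i,\theta)$ attains this bound.
\end{proof}

\subsection{Auxiliary Lemmas}

The first lemma is the max--min formula of isotonic regression \citep[Chapter~1]{rwd}.

\begin{lemma}\label{lem:maxmin}
Let $H$ be grid-linear, and let $G$ be its greatest convex minorant on $[0,1]$. Then $G$ is grid-linear, and for $r\in[0,1)$,
\[
G'(r)=\max_{a\le r}\ \min_{b>r}\ \frac{H(b)-H(a)}{b-a},
\]
where $a$ and $b$ range over the multiples of $1/K$ in $[0,1]$.
\end{lemma}

The second is the Dvoretzky--Kiefer--Wolfowitz inequality, with the constant of \citet{massart}.

\begin{lemma}\label{lem:dkw}
If $\hat F_n$ is the empirical distribution function of $n$ iid draws from $F$, then for every $\eps>0$,
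\[
\PP\Big(\sup_r|\hat F_n(r)-F(r)|>\eps\Big)\le2e^{-2n\eps^2}.
\]
\end{lemma}

\end{document}
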